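# Gradient Descent on the Sliced-Wasserstein Distance Need Not Converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vauthier, Korba and Mérigot (2025) showed that cluster points of particle gradient descent on the Sliced-Wasserstein (SW) objective are critical, and left open whether the iterates converge. We answer negatively in every dimension $d\ge2$. For $d\ge3$ and any number $N\ge2$ of particles, an arbitrarily small smooth perturbation of any positive radial target, such as the Gaussian, destroys convergence on an open set of initializations, for every step size allowed by the descent lemma. There are also counterexamples with real-analytic densities. In the plane we construct $C^r$ counterexamples for every finite $r$. Finally, for $d\geq3$, one smooth target makes convergence fail for all $N$ at once and for the continuous SW flow.

## 1. Introduction

A common way to approximate a probability measure $\rho$ on $\mathbb R^d$ is to move $N$ particles along the gradient of a discrepancy. The Sliced-Wasserstein distance (Rabin et al., 2012) is a popular choice, since it only requires sorting. The objective is
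$$F_\rho(X)=\tfrac12\mathrm{SW}_2^2(\mu_X,\rho),\qquad \mu_X=\frac1N\sum_{j=1}^N\delta_{X_j}.$$
Vauthier et al. (2025, Section 3) prove that gradient steps of size less than $2Nd$ decrease $F_\rho$, and deduce that cluster points of the iterates are critical. They state the convergence of the whole sequence as an open problem.

The best result so far is positive. Vauthier (2026) proves convergence, for constant steps below $Nd$, when the barycenters of the quantile cells of $\rho$ are globally subanalytic in the direction. This covers finitely supported, radial and Gaussian targets, and follows the treatment of Lloyd's algorithm by Portales et al. (2024). For the continuous flow, Cozzi and Santambrogio (2025) and Choi and Seo (2027) give trajectories that do not approach the target. To our knowledge, no trajectory without any limit was known in either setting.

For general smooth functions, descent can wind forever along an infinitely flat valley (Curry, 1944; Palis and de Melo, 1982; Absil et al., 2005). We borrow this mechanism, but it cannot simply be inserted into $F_\rho$. The target acts on this function of $Nd$ variables only through $N-1$ functions on the sphere, and its projections must be consistent with one positive density. Moreover, the minimizers are unknown and may be degenerate, and $F_\rho$ need not be $C^2$.

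**Contributions and outline.** Section 2 fixes notation. Section 3 shows that any small smooth even $1$-homogeneous pair interaction can be added to the objective by changing a radial target. Section 4 deduces non-convergence on open sets, for every $N\geq 2$ when $d\ge3$, and for large even $N$ when $d=2$. Section 5 builds a target for which measures carried by lines follow a prescribed gradient dynamics, independently of $N$. The proofs are in the appendices.

## 2. Background

**The discrete objective.** All targets are centered and belong to $\mathcal P_2(\mathbb R^d)$. Let $d\theta$ be the uniform probability on $\mathbb S^{d-1}$, and let $Q_\theta$ be the quantile function of the projection $\rho_\theta$. Set
$$L_k(\theta)=\int_{k/N}^1Q_\theta,\qquad b_k=N(L_{k-1}-L_k),\qquad g_k=b_{k+1}-b_k=N(2L_k-L_{k-1}-L_{k+1}).$$
The $b_k$ are the barycenters of the quantile cells. We call $g_1,\dots,g_{N-1}$ the *gaps*. Note that $L_0=L_N=0$ and $g_k(-\theta)=g_{N-k}(\theta)$.

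Let $\bar X$ be the mean of the particles, and let $S_k(X,\theta)$ be the sum of the $N-k$ largest numbers $\langle X_j-\bar X,\theta\rangle$. Expanding the square and summing by parts gives
$$E_\rho:=Nd\,F_\rho=\tfrac12|X|^2-h_\rho(X)+\text{const},\qquad h_\rho(X)=d\sum_{k=1}^{N-1}\int g_k(\theta)S_k(X,\theta)\,d\theta. \tag{1}$$
Where the particles are distinct, $E_\rho$ is $C^1$ (Vauthier et al., 2025, Proposition 3.1). If $r_\theta(j)$ is the rank of $\langle X_j,\theta\rangle$, then
$$\nabla_{X_j}E_\rho=X_j-d\int b_{r_\theta(j)}(\theta)\,\theta\,d\theta. \tag{2}$$

**Gradient descent.** We study
$$X^{n+1}=X^n-\eta_n\nabla E_\rho(X^n), \tag{3}$$
which is descent on $F_\rho$ with steps $Nd\,\eta_n$. Fix any $\bar\eta\in(0,2)$. The steps are *admissible* if $0<\eta_n\le\bar\eta$ and $\sum\eta_n=\infty$. Our targets will not depend on $\bar\eta$. The descent lemma (Vauthier et al., 2025, Proposition 3.2) gives
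$$E_\rho(X^n)-E_\rho(X^{n+1})\ge(1-\bar\eta/2)\,|X^{n+1}-X^n|\,|\nabla E_\rho(X^n)|. \tag{4}$$

**Notation.** A *radial reference* is a radial density $\rho_0\in\mathcal P_2$ that is continuous and positive on an open ball $D$, possibly $\mathbb R^d$, and zero outside it. Its projections have quantiles $q_k=Q_\theta(k/N)=-q_{N-k}$. For a pair $e=\{j<l\}$ we write $X_e=X_l-X_j$, and $[X_e]\in\mathbb{RP}^{d-1}$ for its direction. The symbols $\lesssim$ and $\asymp$ denote bounds up to positive constants.

## 3. Prescribing the objective through the target

The projections of a rapidly decaying density obey infinitely many moment conditions. For fixed $N$, these place no restriction on small smooth changes of the gaps.

**Proposition 3.1.** *Let $\rho_0$ be a radial reference, and let $a_1,\dots,a_{N-1}\in C^\infty(\mathbb S^{d-1})$ satisfy $a_k(-\theta)=a_{N-k}(\theta)$. There is $\sigma\in C_c^\infty(D)$, linear in $(a_k)$, such that for small $\varepsilon$ the function $\rho_0+\varepsilon\sigma$ is a centered probability density with the same quantiles $q_k$ and with gaps $g_k+\varepsilon a_k$. If $\rho_0\propto(1+|x|^2)^{-p}$, one may instead take $\sigma$ real-analytic and in the Schwartz class.*

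The proof is in Appendix B.1. Now take all the $a_k$ equal. Since $\sum_kS_k=\frac12\sum_e|\langle X_e,\theta\rangle|$, formula (1) and inversion of the cosine transform (Appendix A) give the following.

**Corollary 3.2.** *For every $f\in C^\infty(\mathbb{RP}^{d-1})$ there is such a $\sigma$ with*
$$E_{\rho_0+\varepsilon\sigma}(X)=E_{\rho_0}(X)+\varepsilon\sum_e|X_e|\,f([X_e])+\text{const}\qquad\text{for all }X.$$

In the plane we need a separate interaction for each pair, with no smallness assumption. For $X$ near a given cloud $X^*$, let $\alpha_e(X)$ be the oriented angle from $X_e^*$ to $X_e$.

**Proposition 3.3.** *Let $d=2$, $N\ge3$ and $r\ge1$. Let $\rho_0\in C_c^\infty(\mathbb R^2)$ be a radial reference, and suppose that no three points of $X^*$ are aligned. Let each $H_e\in C^{r+4}([-1,1])$ vanish at $0$ together with its first three derivatives. Then there is a centered density $\rho\in C_c^r(\mathbb R^2)$, positive exactly on $D$, such that*
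$$E_\rho=E_{\rho_0}+\sum_e|X_e|\,H_e(\alpha_e)+\text{const}$$
*on a neighborhood of $X^*$. This neighborhood depends on the $H_e$ only through a bound on their $C^5$ norms.*

The proof is in Appendix B.2.

## 4. Non-convergence of gradient descent

### 4.1. Open sets of non-convergent trajectories

**Theorem 4.1.** *Let $d\ge3$, $N\ge2$, and let $\rho_0$ be a radial reference. There is $\sigma\in C_c^\infty(D)$ such that, for every small $\varepsilon>0$, the target $\rho=\rho_0+\varepsilon\sigma$ has the following property. For all $X^0$ in a nonempty open set and all admissible steps, the iterates (3) are well defined and $F_\rho(X^n)\to\min F_\rho$, but neither $(X^n)$ nor $(\mu_{X^n})$ converges.*

*If $\rho_0\propto(1+|x|^2)^{-p}$, the same holds with a real-analytic Schwartz function $\sigma$.*

The proof is in Appendix B.4. For the standard Gaussian, the resulting target is smooth, strongly log-concave and Gaussian outside a ball. Its barycenters $b_k$ are smooth and arbitrarily close to constants. Thus the subanalyticity assumption of Vauthier (2026) cannot be replaced by smoothness of the barycenters. By the last statement, it cannot be replaced by analyticity of the density on $\mathbb R^d$ either.

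The construction uses two coordinates of the direction of one pair. In the plane a direction has only one coordinate, and we obtain the second from a buckling mode of the regular polygon.

**Theorem 4.2.** *Let $d=2$, let $r\ge2$ be an integer, and let $N\ge2r+16$ be even. There is a density $\rho\in C_c^r(\mathbb R^2)$, positive exactly on an open disc, with the following property. For all $X^0$ in a nonempty open set and all admissible steps, the iterates (3) are well defined and neither $(X^n)$ nor $(\mu_{X^n})$ converges.*

The proof is in Appendix B.5.

### 4.2. Technical tools for Theorems 4.1 and 4.2

Both proofs write the objective as a well-behaved function $G$ plus a perturbation $P$ that carves a winding valley into the zero set of $G$.

**Definition 4.3.** A *zigzag of width $\delta$* is a $C^1$ function $Z(s,y)$ on $[-4\delta,4\delta]\times(0,y_0)$ such that:

- **(Z1)** $Z\asymp y\asymp|\partial_sZ|+y|\partial_yZ|$.
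- **(Z2)** $s\,\partial_sZ\ge0$ when $|s|\ge2\delta$.
- **(Z3)** For some $\Gamma>1$ and every $s$, there are arbitrarily small $y<y'$ with $Z(s,y)\ge\Gamma Z(s,y')$.

Let $G\ge0$ be $C^1$ on a small neighborhood $U$ of a point $X^*$ of a Euclidean space. Suppose that $M=\{G=0\}$ is a $C^4$ submanifold through $X^*$. Write $\pi$ for the nearest-point projection onto $M$, and $\Pi$ for the orthogonal projector onto $T_{\pi X}M$. Assume that on $U\setminus M$,
$$\varphi'(G)|\nabla G|\ge1,\qquad \operatorname{dist}(X,M)+|\nabla G|+\frac{|\Pi\nabla G|}{|\nabla G|}\le\varphi(G), \tag{G}$$
where $\varphi$ is continuous, concave, increasing, $C^1$ on $(0,\infty)$, and $\varphi(0)=0$.

Let $s,y\in C^4(M)$ vanish at $X^*$ and have independent differentials. Extend them to $U$ by composing with $\pi$, so that a zigzag becomes a function of $X$. Finally, let $\Theta$ be a convex increasing $C^1$ bijection of $[0,\infty)$ with $\varphi(\Theta(v))=O(v^4)$ near $0$, and put $\vartheta=\Theta^{-1}$.

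**Proposition 4.4.** *There is $\delta_0>0$, depending only on $U,M,s,y$, with the following property. Let $Z$ be a zigzag of width $\delta<\delta_0$, and let $P\in C^1(U)$. Suppose that on*
$$\mathcal H=\{X\in U:\ |s|\le4\delta,\ 0<y<y_0,\ \operatorname{dist}(X,M)\le y^3\}$$
*we have, uniformly as $y\to0$, for some function $\kappa>0$ and some constant $c\in(0,1]$,*
$$P>0,\qquad \vartheta(P)/Z\to1, \tag{P1}$$
$$\Pi\nabla P=\kappa\big(\nabla Z+O(y)|\nabla Z|\big),\qquad |\nabla P|\lesssim\kappa\lesssim y^4,\qquad \kappa\,\vartheta'(cP)\gtrsim1. \tag{P2}$$
*Suppose also that $E=G+P$ satisfies the descent inequality (4). Then, for a nonempty open set of initial points and all admissible steps, gradient descent on $E$ stays in a compact subset of $U$, $E(X^n)\to0$, and $s(X^n)$ does not converge.*

The proof is in Appendix B.3. It requires no nondegeneracy of $G$, which allows Theorem 4.1 to hold for every $N$.

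## 5. Lower-dimensional dynamics: one target for all $N$

The preceding targets depend on $N$, so the obstruction might seem to be an effect of discretization. We now show that it persists in the continuous problem.

When almost every projection of $\mu$ is atomless, let $T_\theta^\mu$ be the monotone map from $\mu_\theta$ to $\rho_\theta$, and set
$$v_\mu(x)=\frac xd-\int T^\mu_\theta(\langle x,\theta\rangle)\,\theta\,d\theta.$$
The SW flow is $\partial_t\mu=\operatorname{div}(\mu v_\mu)$. Vauthier et al. (2025, Section 5.1) use symmetries of the target to keep a measure on a fixed line. In the next result the line is allowed to move.

**Proposition 5.1.** *Let $d\ge3$ and $f\in C^\infty(\mathbb{RP}^{d-1})$. There are $\varepsilon'>0$, a smooth positive density $\rho\in\mathcal P_2(\mathbb R^d)$, and an even density $\nu$ on $\mathbb R$ with the following property. Put*
$$\mathcal E(z)=\tfrac12(|z|-1)^2+\varepsilon'|z|f([z]).$$
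*For $z\ne0$, let $\mu^z$ be the image of $\nu$ under $t\mapsto tz$. For any $N\ge2$, let $X^z=(t_1z,\dots,t_Nz)$, where the $t_j$ are the barycenters of the $N$ quantile cells of $\nu$. Then $\frac12|z|^2-\mathcal E$ is convex, and*
$$d\,v_{\mu^z}(tz)=t\,\nabla\mathcal E(z),\qquad \nabla_{X_j}E_\rho(X^z)=t_j\nabla\mathcal E(z).$$

**Theorem 5.2.** *For every $d\ge3$ there is one smooth positive density $\rho\in\mathcal P_2(\mathbb R^d)$ such that:*

1. *For every $N\ge2$, some cloud of distinct aligned points generates a non-convergent sequence $(\mu_{X^n})$ under (3), for all admissible steps.*
2. *The SW flow has a global atomless solution, relatively compact in $\mathcal P_2$, which has no weak limit as $t\to\infty$.*

Both results are proved in Appendix B.6.

## 6. Conclusion

The subsequential convergence established by Vauthier et al. (2025) cannot be improved to convergence of the iterates. For $d\ge3$ it fails even for smooth, nearly Gaussian targets, along trajectories whose loss tends to the global minimum.

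The examples have limitations. The targets are specially built, and the oscillations are small and very slow, so we make no claim about typical numerical runs. The initial clouds in Theorem 5.2 are aligned and do not form an open set. In the plane, the regularity we reach grows with $N$ but stays finite. We do not know whether a planar counterexample exists with a positive density in the Schwartz class.

## References

- Absil, P.-A., Mahony, R., Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16.
- Choi, B., Seo, G. (2027). Smooth and stable spurious critical points of the sliced-Wasserstein loss. arXiv:2612.44910.
- Cluckers, R., Miller, D. J. (2011). Stability under integration of sums of products of real globally subanalytic functions and their logarithms. *Duke Math. J.* 156.
- Cozzi, G., Santambrogio, F. (2025). Long-time asymptotics of the sliced-Wasserstein flow. arXiv:2405.06313.
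- Curry, H. B. (1944). The method of steepest descent for non-linear minimization problems. *Quart. Appl. Math.* 2.
- van den Dries, L., Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Math. J.* 84.
- Groemer, H. (1996). *Geometric Applications of Fourier Series and Spherical Harmonics.* Cambridge.
- Helgason, S. (1999). *The Radon Transform*, 2nd ed. Birkhäuser.
- Kolokolnikov, T., Sun, H., Uminsky, D., Bertozzi, A. (2011). Stability of ring patterns arising from two-dimensional particle interactions. *Phys. Rev. E* 84.
- Kurdyka, K. (1998). On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48.
- Loi, T. L. (1997). Thom stratifications for functions definable in o-minimal structures on $(\mathbb R,+,\cdot)$. *C. R. Acad. Sci. Paris* 324.
- Palis, J., de Melo, W. (1982). *Geometric Theory of Dynamical Systems.* Springer.
- Portales, L., Cazelles, E., Pauwels, E. (2024). On the sequential convergence of Lloyd's algorithms. arXiv:2405.20744.
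- Rabin, J., Peyré, G., Delon, J., Bernot, M. (2012). Wasserstein barycenter and its application to texture mixing. *SSVM 2011.*
- Vauthier, C. (2026). Gradient descent convergence and second-order analysis of the sliced-Wasserstein distance. arXiv:2612.14031.
- Vauthier, C., Korba, A., Mérigot, Q. (2025). Towards understanding gradient dynamics of the sliced-Wasserstein distance via critical point analysis. *ICML.* arXiv:2502.06525.

## A. Some useful results

**Radon transform** (Helgason, 1999, Chapter I, §2). Let $\Phi$ be smooth on $\mathbb S^{d-1}\times\mathbb R$, zero for $|t|>R$, with $\Phi(-\theta,-t)=\Phi(\theta,t)$. Suppose that each $\int t^j\Phi(\theta,t)\,dt$ is the restriction of a homogeneous polynomial of degree $j$. Then the $\Phi(\theta,\cdot)$ are the projections of a smooth function supported in $\overline B(0,R)$.

**Cosine transform** (Groemer, 1996, §3.4). The map $a\mapsto\int a(\theta)|\langle\cdot,\theta\rangle|\,d\theta$ acts on spherical harmonics of even degree $l$ by nonzero factors of order $(l+1)^{-(d+2)/2}$. It is therefore a bijection of the even smooth functions on the sphere.

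**Definable functions.** For radial $\rho_0$, the function $E_{\rho_0}$ is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ (Vauthier, 2026, Propositions 3.4 and 3.13, using Cluckers and Miller, 2011). We use two facts about such structures.

- If $G>0$ is definable and $C^1$ on a bounded open set, then $\varphi_0'(G)|\nabla G|\ge1$ wherever $G$ is small, for some definable increasing continuous $\varphi_0$ with $\varphi_0(0)=0$, which is $C^1$ away from $0$ (Kurdyka, 1998, Theorem 1). Since $\varphi_0'$ is monotone near $0$, we may take $\varphi_0$ concave, replacing it by a linear function if necessary.
- Finitely many definable sets admit a compatible finite $C^4$ Whitney stratification (van den Dries and Miller, 1996, 4.8). In particular, when points of one stratum converge to a point of another, every limit of their tangent spaces contains the tangent space at the limit point.

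**Lemma A.1.** *For $m\ge1$, let $B_m(x,\tau)=1+(x-\sin20m\tau)^2$. If $B$ is close enough to $B_m$ in $C^1([-4,4]\times(-\infty,\tau_0))$, then $Z=Cy\,B(s/\delta,\log y)^{1/m}$ is a zigzag of width $\delta$ for all $C,\delta>0$.*

*Proof.* Where $\partial_xB_m=0$ we have $mB_m+\partial_\tau B_m=m$. By periodicity, the pair $(\partial_xB_m,\ mB_m+\partial_\tau B_m)$ is bounded away from zero, which gives (Z1). The bound $x\,\partial_xB_m\ge4$ for $|x|\ge2$ gives (Z2).

For $|x|\le4$ we have $\max_\tau B_m\ge2\min_\tau B_m$. From a maximum to the next minimum, $m\tau+\log B_m$ therefore drops by at least $\log2-2\pi/20>0$. This gives (Z3). All three conclusions survive small $C^1$ perturbations. ∎

## B. Proofs

### B.1. Proof of Proposition 3.1

Solve $N(2\lambda_k-\lambda_{k-1}-\lambda_{k+1})=a_k$ with $\lambda_0=\lambda_N=0$. Then $\lambda_k(-\theta)=\lambda_{N-k}(\theta)$. It suffices to find $\sigma$ with projections $\partial_t^2\Lambda(\theta,t)$, where $\Lambda$ decays rapidly and
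$$\Lambda(\theta,q_k)=\lambda_k(\theta),\qquad\partial_t\Lambda(\theta,q_k)=0. \tag{5}$$
Indeed, such a $\sigma$ has zero mass and mean. It gives zero mass to $\{\langle x,\theta\rangle>q_k\}$, and the integral of $\langle x,\theta\rangle\sigma$ over this half-space is $\lambda_k(\theta)$. So the quantiles $q_k$ are unchanged, and $L_k$ becomes exactly $L_k+\varepsilon\lambda_k$.

Choose an even Gevrey cutoff $\psi$, equal to $1$ near $0$, with $|\psi^{(j)}|\le C^{j+1}(j!)^2$. Take its support so small that its translates by the $q_k$ are disjoint and lie inside the projection of $D$. With $\Omega=(l+1)^3$, set
$$\chi_l(t)=(-1)^l\Omega^{-2l}\,\partial_t^{2l}\big(\psi(t)\cos\Omega t\big).$$
This even function equals $\cos\Omega t$ near $0$, and its moments of order less than $2l$ vanish. Leibniz's rule, with $n=2l+p$, gives
$$|\chi_l^{(p)}|\le C\,\Omega^p(1+Cn^2/\Omega)^n\le C_p(l+1)^{3p}.$$

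Let $\lambda_{k,l}$ be the component of $\lambda_k$ in the spherical harmonics of degree $l$. These components decay faster than any power of $l$, so
$$\Lambda(\theta,t)=\sum_{k,l}\lambda_{k,l}(\theta)\,\chi_l(t-q_k)$$
converges in $C^\infty$. It satisfies (5) and $\Lambda(-\theta,-t)=\Lambda(\theta,t)$. The $j$-th moment of $\partial_t^2\Lambda$ has parity $(-1)^j$ and involves only harmonics of degree at most $j$. It is thus the restriction of a homogeneous polynomial of degree $j$, and Helgason's theorem provides $\sigma\in C_c^\infty(D)$.

For the analytic version, choose functions $\chi_k$ with $\hat\chi_k\in C_c^\infty(\mathbb R\setminus\{0\})$, $\chi_k(q_j)=\delta_{jk}$ and $\chi_k'(q_j)=0$. They exist because the functions $e^{\mathrm iq_j\xi}$ and $\xi e^{\mathrm iq_j\xi}$ are linearly independent on every interval. Taking real parts and averaging, we may assume that they are real and that $\chi_{N-k}(t)=\chi_k(-t)$.

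Set $\Lambda=\sum_k\lambda_k\chi_k$ and $\hat\sigma(r\theta)=-r^2\hat\Lambda(\theta,r)$. Then $\hat\sigma\in C_c^\infty(\mathbb R^d)$, so $\sigma$ is real-analytic and Schwartz, and $|\sigma|\lesssim\rho_0$. By the Fourier slice theorem its projections are $\partial_t^2\Lambda$. ∎

### B.2. Proof of Proposition 3.3

**Step 1: the local form of the objective.** Let $T$ contain one unit normal to each direction $[X_e^*]$. For $X$ near $X^*$ and $\theta$ outside small arcs around $\pm T$, the ranks do not depend on $X$, so each $S_k$ is linear in $X$.

Near its normal $\theta_e\in T$, the pair $e$ occupies two ranks $k(e)$ and $k(e)+1$. There $S_{k(e)}$ is a linear function plus $\frac12|\langle X_e,\theta\rangle|$. The antipodal arc contributes equally to (1). Since $(\partial_\alpha^2+1)|\sin\alpha|=2\delta_0$ near $0$, we obtain
$$h_\rho=\text{linear}+\sum_e|X_e|K_e(\alpha_e),\qquad K_e''+K_e=\frac2\pi\,g_{k(e)}(e^{\mathrm i\alpha}\theta_e). \tag{6}$$
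Any solution $K_e$ may be used, as homogeneous solutions contribute linear functions. (This is an integrated form of the planar Hessian formula of Vauthier, 2026.) We must therefore change $g_{k(e)}$ by $a_e=-\frac\pi2(H_e''+H_e)$ near $\theta_e$, and then correct the linear term.

**Step 2: changing the gaps near $T$.** Fix $\theta_0\in T$, and write $\theta=e^{\mathrm i\alpha}\theta_0$ and $\theta^\perp=\mathrm i\theta$. As no three points are aligned, the indices $k(e)$ of the pairs normal to $\theta_0$ differ by at least $2$.

Set $\lambda_0=\lambda_N=0$, and set $\lambda_k=A\alpha^2$ for every other $k$ that is not one of these $k(e)$. For $k=k(e)$, define
$$2\lambda_k=\lambda_{k-1}+\lambda_{k+1}+a_e/N.$$
All the $\lambda_k$ are $C^{r+2}$ and satisfy $\lambda_k(0)=\lambda_k'(0)=0$. For large $A$ we have $\lambda_k''+\lambda_k>0$ near $0$, for $0<k<N$.

Consider the finitely many lines $\{\langle x,\theta_0\rangle=q_k\}$, with $\theta_0\in T$ and $0<k<N$. For each, choose a smooth even $\omega\ge0$ with $\int t^2\omega=1$, supported near two points $\pm t_0\ne0$. Require that $q_k\theta_0+t\theta_0^\perp$ lies in $D$ and on no other line when $t\in\operatorname{supp}\omega$. Near these points, $(\alpha,t)\mapsto q_k\theta+t\theta^\perp$ is a coordinate system. In it, define the nonnegative $C^r$ function
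$$\chi(\alpha/\epsilon)\,(\lambda_k''+\lambda_k)(\alpha)\,\omega(t),$$
where $\chi\ge0$ is a cutoff equal to $1$ near $0$. The sum of these functions over all lines has mass $O(\epsilon)$.

We next cancel the mass and first moments of this sum, on $\mathbb R^2$ and on each half-plane $\{\langle x,\theta_0\rangle>q_k\}$. These finitely many functionals are linearly independent on $C_c^\infty(D\setminus\text{lines})$, as one sees by comparing the two sides of each line. So a combination of fixed functions from that space, with coefficients $O(\epsilon)$, does it. Call the corrected sum $\sigma_\epsilon$.

Let $m(\alpha)$ and $p(\alpha)$ be the mass and first moment of $\sigma_\epsilon$ on $\{\langle x,\theta\rangle>q_k\}$. Differentiating produces integrals along the boundary line. For small $\alpha$, since $\omega$ is even,
$$m'=\int t\,\sigma_\epsilon\,dt=0,\qquad p'=\int t\,(q_k\theta+t\theta^\perp)\,\sigma_\epsilon\,dt=(\lambda_k''+\lambda_k)\theta^\perp.$$
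Hence $m=0$ and $p=\lambda_k\theta+\lambda_k'\theta^\perp$. Near $T$, adding $\sigma_\epsilon$ thus preserves $q_k$ and adds exactly $\lambda_k$ to $L_k$.

**Step 3: the linear term.** Fix a small arc away from $\pm T$. On it, $S_k=\langle\sum_{j\in I_k}(X_j-\bar X),\theta\rangle$ for fixed nested sets $I_k$ of size $N-k$. The vectors $\int a_k\theta\,d\theta$ over the arc can be chosen freely. Hence, for every $c\in(\mathbb R^2)^N$ with $\sum c_j=0$, gap changes supported on this arc and its antipode can add $\langle c,X\rangle$ to the objective near $X^*$. Proposition 3.1 realizes them by some $\sigma^c$, linear in $c$, which affects neither $q_k$ nor $L_k$ near $T$.

For $c$ in a small fixed ball and small $\epsilon$, the function $\rho=\rho_0+\sigma^c+\sigma_\epsilon$ is a centered density, positive on $D$. By (6), the difference $E_\rho-E_{\rho_0}-\sum|X_e|H_e(\alpha_e)$ is affine near $X^*$.

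Each $b_k$ is $N$-Lipschitz in the target for $\mathrm W_1$. By (2), the gradient of this affine function is therefore $c+O(\epsilon)$. It is continuous in $c$, and its components sum to zero. Brouwer's theorem gives a $c$ for which it vanishes. The choices of $A$, $\epsilon$ and the neighborhood used only a bound on the $C^5$ norms. ∎

### B.3. Proof of Proposition 4.4

**Step 1: coordinates.** Let $M_0=M\cap\{y=0\}$. By the flow-box theorem, $M_0$ has a chart $(s,\zeta)$ centered at $X^*$ in which $\zeta$ is constant along the gradient lines of $s|_{M_0}$. Composing with the nearest-point projection onto $M_0$ gives $C^2$ functions $\tilde s$ and $\zeta$ on $U$, after shrinking $U$.

The following quantities vanish on $M_0$, so they are $O(y)$ on $\mathcal H$:
$$\begin{gathered}\tilde s-s,\quad(I-\Pi)\nabla\tilde s,\quad(I-\Pi)\nabla\zeta,\quad\langle\nabla\tilde s,\nabla y\rangle,\\ \langle\nabla\zeta,\nabla y\rangle,\quad\langle\nabla\zeta,\nabla s\rangle,\quad\langle\nabla\tilde s,\nabla s\rangle-|\nabla\tilde s|^2.\end{gathered} \tag{7}$$
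Choose $\delta_0$ so that the box $\{|s|,|\zeta|\le5\delta_0\}$ of $M_0$ is compact in $U$.

**Step 2: pointwise estimates.** Put $v=\vartheta(E)$, and fix $\beta\in(0,1/6)$ with $1+\beta<\Gamma(1-3\beta)$. A point of $\mathcal H$ is *low* if $G<\beta E$, and *high* otherwise. By (P1) and the concavity of $\vartheta$, after decreasing $y_0$,
$$Z\le(1+\beta)v\ \text{ on }\mathcal H,\qquad Z\ge(1-2\beta)v\ \text{ at low points}. \tag{8}$$
A point of $\mathcal H$ is *good* if
$$|\tilde s|\le3\delta,\qquad|\zeta|\le\delta,\qquad Z\ge(1-3\beta)v,\qquad v\le v_*.$$
Here $v_*$ is small, and the constants below do not depend on it.

At a good point, $y\asymp v$ and $\varphi(G)\le\varphi(\Theta(v))\lesssim y^4$. By (G) and (P2),
$$\operatorname{dist}(X,M)+|\nabla E|\lesssim y^4,\qquad|\Pi\nabla G|\lesssim y^4(|\nabla E|+\kappa). \tag{9}$$
By (Z1), $|\nabla Z|\gtrsim y$. Adding $\Pi\nabla G$ to the expansion in (P2) and absorbing the errors gives $\kappa|\nabla Z|\lesssim|\nabla E|$. Consequently,
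$$y\kappa+y|\nabla G|\lesssim|\nabla E|,\qquad \Pi\nabla E=\kappa\nabla Z+O(y)|\nabla E|. \tag{10}$$

**Step 3: the iterates stay good.** Start from a low point in the interior of $\mathcal H$ with $|\tilde s|,|\zeta|<\delta/2$ and $v<v_*$. These points are good and form an open set. The set is nonempty, since it contains the points of $M$ near $X^*$ with $y>0$.

Suppose that $X^0,\dots,X^n$ are good. Write $\ell_j=|X^{j+1}-X^j|$, and use subscripts for values at the iterates. By (9), $\ell_n\lesssim y_n^4$, so $X^{n+1}\in\mathcal H$ and $0<E_{n+1}\le E_n$.

If $X^j$ is high, (10) and (G) give $|\nabla E(X^j)|\gtrsim v_j/\varphi'(\beta E_j)$. Put $\varphi_j=\varphi(\beta E_j)\lesssim v_j^4$. As in the usual Kurdyka–Łojasiewicz argument, (4) and concavity yield
$$v_j\ell_j\lesssim\varphi_j-\varphi_{j+1},\qquad\text{and hence}\qquad \ell_j\lesssim\varphi_j^{3/4}-\varphi_{j+1}^{3/4}. \tag{11}$$
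If $X^j$ is low, (10) and (P2) give $|\nabla E(X^j)|\gtrsim v_j/\vartheta'(cE_j/2)$, and similarly
$$v_j\ell_j\lesssim\vartheta(cE_j/2)-\vartheta(cE_{j+1}/2).$$
Summing over both cases,
$$\sum_{j\le n}v_j\ell_j\lesssim v_*. \tag{12}$$

Let $i\le n$ be the last low time. By (9) and (11), $|X^{n+1}-X^i|\lesssim v_i^3$. Since $Z$ is Lipschitz, (8) gives
$$Z_{n+1}\ge(1-2\beta)v_i-Cv_i^3\ge(1-3\beta)v_{n+1}.$$

Next, (7), (10) and Taylor's formula give
$$\zeta_{j+1}-\zeta_j=O(v_j\ell_j),\qquad \tilde s_{j+1}-\tilde s_j=-\eta_j\,\big(\kappa|\nabla\tilde s|^2\partial_sZ\big)(X^j)+O(v_j\ell_j).$$
By (12), $|\zeta_{n+1}|\le\delta/2+O(v_*)\le\delta$. Whenever $\tilde s_j>5\delta/2$, the main term in the second formula is nonpositive by (Z2). Summing from the last time at which $\tilde s_j\le5\delta/2$ shows that $\tilde s_{n+1}\le5\delta/2+O(v_*)\le3\delta$. The lower bound is symmetric. So $X^{n+1}$ is good.

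**Step 4: there is no limit.** If $v_n$ did not tend to $0$, then (10) and (P2) would bound $|\nabla E(X^n)|$ from below. This contradicts (4), since $\sum\eta_n=\infty$. Hence $E_n\to0$ and $y_n\to0$. By (9), $y_{n+1}/y_n\to1$.

Suppose that $s_n\to s_\infty$. Take $y<y'$ from (Z3) for $s_\infty$, and let $n'\le n''$ be the first times at which $y_n\le y'$ and $y_n\le y$. By (Z1), $\log Z$ is Lipschitz in $(s,\log y)$. Thus $Z_{n''}/Z_{n'}\ge\Gamma-o(1)$ as $y'\to0$. However,
$$Z_{n''}\le(1+\beta)v_{n''}\le(1+\beta)v_{n'}\le\frac{1+\beta}{1-3\beta}\,Z_{n'},$$
which contradicts the choice of $\beta$. ∎

### B.4. Proof of Theorem 4.1

**Step 1: choosing a minimizer.** Let $G=E_{\rho_0}-\min E_{\rho_0}$. Its zero set $M$ is compact, definable and invariant under rotations.

The particles of any $X\in M$ are distinct. Indeed, $h_{\rho_0}$ is the maximum, over measurable rankings $r_\theta$, of the linear forms $Y\mapsto d\int\sum_jb_{r_\theta(j)}\langle Y_j,\theta\rangle\,d\theta$. If $r_\theta$ is compatible with $X$, then $X$ minimizes $\frac12|Y|^2$ minus that form, so $X_j=d\int b_{r_\theta(j)}\theta\,d\theta$. If $X_j=X_l$, we may rank $j$ above $l$ exactly when $\theta_1>0$. Then $X_j-X_l$ has a positive first coordinate, which is absurd. So $G$ is $C^1$ near $M$.

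Take $\varphi_0$ from Kurdyka's inequality. Stratify the graph of $\varphi_0\circ G$ near $M$, compatibly with $M\times\{0\}$. Let $M^\circ$ be a stratum of $M$ of maximal dimension, so that it is relatively open in $M$. Then
$$|\Pi\nabla G|/|\nabla G|\to0\quad\text{along sequences outside }M\text{ that converge to a point of }M^\circ. \tag{13}$$
This is Thom's condition (see Loi, 1997), and we recall the argument. By continuity of $\nabla G$, we may assume that the sequence lies under full-dimensional strata of the graph. The unit normals, proportional to $(\nabla(\varphi_0\circ G),-1)$, then become orthogonal to $TM^\circ\times\{0\}$. Since $|\nabla(\varphi_0\circ G)|\ge1$, this gives (13).

Choose $X^*\in M^\circ$ with the largest number of distinct directions $[X_e]$. On a small neighborhood $U$ of $X^*$, the sum in the second inequality of (G) is bounded, and it tends to $0$ uniformly as $G\to0$. Adding to $\varphi_0$ a concave $C^1$ majorant of this modulus gives (G).

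Let $I$ be the set of pairs parallel to $\{1,2\}$ in $X^*$. Non-parallel pairs stay non-parallel near $X^*$. By maximality, the pairs of $I$ therefore share one direction $u(X)$ for all $X\in M\cap U$. Rotation invariance makes $u:M\cap U\to\mathbb{RP}^{d-1}$ a submersion.

Since $d\ge3$, a chart of $\mathbb{RP}^{d-1}$ centered at $u(X^*)$ has at least two coordinates $s,y$. We pull them back to $M$ by $u$. Choose a cutoff $\chi\ge0$ in this chart, and shrink $U$, so that on $U$ we have $\chi([X_e])=1$ for $e\in I$ and $\chi([X_e])=0$ otherwise.

**Step 2: the interaction.** Choose a smooth convex increasing $\Theta$, flat at $0$, such that for small $v$,
$$\varphi(\Theta(v))\le v^4,\qquad\Theta(v)\le v^2\Theta'(v). \tag{14}$$
For instance, let $\epsilon_0$ be smooth, convex, zero on $(-\infty,0]$ and equal to $e^{-1/v}$ for small $v>0$. Then $\Theta(v)=\epsilon_0(v)\sum_jc_j\epsilon_0(v-1/j)$ works if the $c_j>0$ decrease fast enough.

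Fix $\delta<\delta_0$ and set $Z=y\,B_1(s/\delta,\log y)$. Define $f=\chi\,\Theta(Z)$ where $y>0$, and $f=0$ elsewhere. The derivatives of $Z$ grow polynomially in $1/y$ and $Z\asymp y$, so $f$ is smooth. Corollary 3.2 gives $\sigma$, of either kind, such that
$$E_{\rho_0+\varepsilon\sigma}=G+P+\text{const},\qquad P=\varepsilon\sum_e|X_e|f([X_e])\ge0.$$

**Step 3: checking (P1) and (P2).** For $e\in I$, let $Z_e(X)$ be the value of $Z$ at $[X_e]$. It agrees with $Z(X)$ on $M$. On $\mathcal H$ we have $|\nabla Z_e|\lesssim1$ and $|\nabla^2Z_e|\lesssim1/y$. Comparing $X$ with $\pi X$ gives
$$Z_e=Z+O(y^3),\qquad\Pi\nabla Z_e=\nabla Z+O(y^2).$$
With $Z_+=\max_{e\in I}Z_e$, we have $P\asymp\Theta(Z_+)$. The second inequality of (14) then gives $\vartheta(P)=Z_++O(y^2)$, which proves (P1).

Set $\kappa=\varepsilon\sum_{e\in I}|X_e|\Theta'(Z_e)$. By (14), the terms of $\nabla P$ in which $|X_e|$ is differentiated are $O(y^2\kappa)$. Therefore $\Pi\nabla P=\kappa(\nabla Z+O(y^2))$ and $|\nabla P|\lesssim\kappa$. Moreover $y^2\lesssim y|\nabla Z|$, and flatness gives $\kappa\lesssim y^4$. Finally, $\Theta(Z_+)\ge cP$ for some $c\in(0,1]$, so $\kappa\gtrsim\Theta'(Z_+)\ge1/\vartheta'(cP)$. This proves (P2).

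Proposition 4.4 now applies. As $G+P\ge0$ everywhere, the loss tends to its global minimum. The map $X\mapsto\mu_X$ is injective near $X^*$, so the measures do not converge either. ∎

### B.5. Proof of Theorem 4.2

Let $m$ be the even element of $\{r+5,r+6\}$. Then $m\ge8$ and $m+1<N/2$. Identify $\mathbb R^2$ with $\mathbb C$, index the particles by $\mathbb Z/N$, and put $\beta_k=\pi k/N$.

**Step 1: a polygon about to buckle.** For a radial target, (6) shows that near a regular polygon
$$h=\frac12\sum_j\sum_{k=1}^{N-1}w_k|X_{j+k}-X_j|,\qquad w_k=\frac{2g_k}\pi.$$
The linear term vanishes by rotation invariance. The polygon $X_j^*=Re^{2\mathrm i\beta_j}$ is critical when $R=\sum_kw_k\sin\beta_k$. Put $p_k=w_k\sin\beta_k/R$.

In the direction $((a_j+\mathrm ib_j)e^{2\mathrm i\beta_j})_j$, the second derivative of $h$ is
$$\frac14\sum_{j,k}p_k\big[(a_{j+k}-a_j)\cot\beta_k-(b_{j+k}+b_j)\big]^2.$$
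We take discrete Fourier transforms, as is usual for rings (Kolokolnikov et al., 2011). In the variables $(\mathrm i\hat a_l,-\hat b_l)$, the Hessian of the objective has the blocks $I-A_l$, $l\in\mathbb Z/N$, where
$$A_l=\sum_kp_k\,\mathbf v_{lk}\mathbf v_{lk}^T,\qquad\mathbf v_{lk}=(\sin l\beta_k\cot\beta_k,\ \cos l\beta_k)^T.$$
For all weights, $A_0=\operatorname{diag}(0,1)$, and $A_{N/2}$ is diagonal with second entry $\sum_{k\text{ even}}p_k<1$.

Consider first the weights
$$p_k=(1-u)\frac2N\sin^2\beta_k+\frac u2\mathbf 1_{k\in\{1,N-1\}},\qquad0\le u<1. \tag{15}$$
At $u=0$, orthogonality of characters gives $A_l=\frac12I$ for $l\ne0,\pm1$, and $A_{\pm1}=\frac14\left(\begin{smallmatrix}1&\pm1\\\pm1&1\end{smallmatrix}\right)$. Hence, for $l\ne0$,
$$\|A_l\|\le\frac{1-u}2+u\big(1+(\cot^2\beta_1-1)\sin^2l\beta_1\big).$$
For $u>0$ the right side is strictly largest at $l=N/2$, where it equals the first entry of $A_{N/2}$. That entry crosses $1$ at some $u_*\in(0,1)$.

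To realize these weights approximately, put mass $1-\epsilon$ uniformly on the unit circle and mass $\epsilon$ on the circle of radius $t/\epsilon$. As $\epsilon\to0$, we get $L_k\to(\sin\beta_k+t)/\pi$ for $0<k<N$, locally uniformly in $t>0$. The limiting weights are (15), with $u$ ranging over $(0,1)$.

Now mollify, and mix in a little of a radial bump that is positive on a large disc. This gives radial references in $C_c^\infty$, continuous in $t$, with weights as close as we wish to (15) for $u$ near $u_*$. By the intermediate value theorem, the first entry of $A_{N/2}$ equals $1$ for one of them, which we call $\rho_0$. Its Hessian at $X^*$ is positive semidefinite, with kernel spanned by the rotation $\mathrm iX^*$ and the buckling mode $((-1)^jX_j^*)_j$.

**Step 2: reduction to a surface.** For each odd $k$ with $1\le k\le m+1$, we will choose a smooth germ $H_k$ with vanishing 3-jet at $0$. For even $j$, give the pair $\{j,j+k\}$ the function $H_k(\alpha)$, and give $\{j,j-k\}$ the function $H_k(-\alpha)$. Write
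$$E_1=E_{\rho_0}+\sum_e|X_e|H_e(\alpha_e)=\tfrac12|X|^2-h_1(X)+\text{const}.$$
This function has the same derivatives of orders one to three at $X^*$ as $E_{\rho_0}$. It is invariant under $X_j\mapsto\overline{X_{-j}}$ and under $X_j\mapsto e^{-2\mathrm i\beta_2}X_{j+2}$.

The fixed space $V$ of the second symmetry consists of the clouds with $X_j=z_1e^{2\mathrm i\beta_j}$ for even $j$ and $X_j=z_2e^{2\mathrm i\beta_j}$ for odd $j$. Extend $z_1,z_2$ by orthogonal projection onto $V$, and consider the map
$$\Phi=(|z_2/z_1|-1,\ \arg z_1).$$
Its differential is injective on the kernel of the Hessian. So $E_1$ has a unique nondegenerate minimum near $X^*$ on each nearby fiber of $\Phi$. These minima form a smooth surface $M$ with coordinates $(s,y)=\Phi|_M$. By uniqueness, $M\subset V$.

On $V$, write $(z_1,z_2)=\varrho\,(e^{\mathrm iy},(1+s)e^{\mathrm i\psi})$ and $J(s,y,\psi)=h_1/|X|$. Minimizing in $\varrho$ gives $-J^2/2$. Thus $M$ is given by the nondegenerate maximizer $\psi=\Psi(s,y)$ of $J$, and
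$$E_1|_M=-\tfrac12\tilde J^2+\text{const},\qquad\tilde J(s,y)=J(s,y,\Psi(s,y)).$$
By the first symmetry, $\Psi$ is odd in $y$, while $\tilde J$ and $\varrho|_M$ are even in $y$. Put $J_*=\tilde J(0,0)>0$.

When all $H_k=0$, we have $\Psi=y$, and $\tilde J$ depends only on $s$. It is even in $\log(1+s)$, by exchange of the two sub-polygons, and its second derivative vanishes at $0$. Therefore $\tilde J-J_*$ has vanishing 3-jet at the origin. This remains true for any $H_k$ with vanishing 3-jets.

**Step 3: flattening along a curve.** We claim that the $H_k$ can be chosen so that
$$\tilde J(s,y)=J_*-s^2y^m+y^{m+2}\cdot(\text{smooth}). \tag{16}$$
On $V$, the pair $\{0,k\}$ has vector $z_2e^{2\mathrm i\beta_k}-z_1$. At the origin its angle $\alpha_k$ satisfies $d\alpha_k=\frac12(dy+d\psi-\cot\beta_k\,ds)$. We may therefore write $H_k(\alpha_k)=U_k(\varsigma_k)$, where $U_k$ is a new unknown germ and
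$$\varsigma_k(s,0,0)=s,\qquad d\varsigma_k(0)=ds-\tan\beta_k\,(dy+d\psi).$$
Then $J$ is the sum of its unperturbed value, of the terms $\ell_kU_k(\varsigma_k)$, and of their images under $(y,\psi)\mapsto(-y,-\psi)$. The $\ell_k$ are fixed smooth nonvanishing functions.

For $p\ge3$ and even $b\le p$,
$$\partial_s^{p-b}\partial_y^b\tilde J(s,0)=2\sum_k\ell_k(s,0,0)\,c_k^b\,U_k^{(p)}(s)+R_{p,b}, \tag{17}$$
where $c_k=(\partial_y+\partial_y\Psi(s,0)\,\partial_\psi)\varsigma_k(s,0,0)$. Both $c_k$ and $R_{p,b}$ are smooth functions of $s$ and of the derivatives of order less than $p$ of the $U$'s at $s$.

To see this, replace $\Psi$ by its Taylor polynomial of degree $p-2$ at $(s,0)$. Since $\partial_\psi J=0$ on the graph of $\Psi$, this changes $\tilde J$ only at order $2p-2>p$. The polynomial is determined by the $(p-1)$-jet of $J$ at $(s,0,0)$. The chain rule and $\partial_s\Psi(s,0)=0$ now give (17).

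At $s=0$ we have $c_k=-2\tan\beta_k$, and these numbers have distinct squares. So the matrix $(\ell_kc_k^b)$, with $b=0,2,\dots,m$ and $k=1,3,\dots,m+1$, is an invertible Vandermonde matrix up to column factors.

Let $\Delta=\tilde J-J_*+s^2y^m$. For $p=4,\dots,m$ in turn, use (17) to choose the values $U_k^{(p)}(0)$ so that the derivatives of $\Delta$ of order $p$ vanish at the origin. Those of odd order in $y$ vanish by symmetry. By (17) with $p=m+1$, the equations
$$\partial_s^{m+1-b}\partial_y^b\Delta(s,0)=0,\qquad b=0,2,\dots,m,$$
form a smooth system of ordinary differential equations that can be solved for the $U_k^{(m+1)}$. Take its local solution with the chosen initial data. Each function $\partial_y^b\Delta(\cdot,0)$ is then a polynomial of degree at most $m-b$ whose $(m-b)$-jet at $0$ vanishes. It is therefore zero, which proves (16). Extend the $H_k$ smoothly to $[-1,1]$.

**Step 4: inserting the zigzag.** Give the pairs $\{0,2\}$ and $\{1,3\}$ the functions $f_1$ and $f_2$, where
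$$f_i(\alpha)=\alpha^mu_i(\log\alpha)\ \ (\alpha>0),\qquad f_i(\alpha)=0\ \ (\alpha\le0).$$
The $u_i$ will be smooth and periodic, with all derivatives $O(\delta)$. So the $f_i$ are bounded in $C^{m-1}\subset C^{r+4}$ and have vanishing 3-jets. Proposition 3.3 realizes the resulting objective by a density $\rho$, on a neighborhood $U$ that does not depend on $\delta$.

Let $G(X)$ be $E_1(X)$ minus the minimum of $E_1$ on the fiber of $\Phi$ through $X$. This smooth function vanishes on $M$ and is nondegenerate in the normal directions. Hence (G) holds with $\varphi(t)=C\sqrt t$, and we may take $\Theta(v)=v^m$. Up to a constant, $E_\rho=G+P$, where
$$P=\tfrac12(J_*^2-\tilde J^2)\circ\Phi+|X_2-X_0|f_1(\alpha_{02})+|X_3-X_1|f_2(\alpha_{13}).$$

On $M$ we have $\alpha_{02}=y$ and $\alpha_{13}=\Psi=\gamma(s)y+O(y^3)$, with $\gamma(0)=1$. Also $|X_2-X_0|=L(s)+O(y^2)$ with $L>0$, and $|X_3-X_1|=(1+s)|X_2-X_0|$. With $\tau=\log y$, (16) gives
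$$y^{-m}P|_M=J_*s^2+L(s)\big[u_1(\tau)+(1+s)\gamma(s)^mu_2(\tau+\log\gamma(s))\big]+O(y^2),$$
where the error is measured in $C^1$ with respect to $(s,\tau)$.

Put $\omega=20m$. Since $1+m\gamma'(0)+\mathrm i\omega\gamma'(0)\ne0$, some sinusoid $w$ solves
$$(1+m\gamma'(0))\,w+\gamma'(0)\,w'=-\frac{2J_*}{L(0)}\sin\omega\tau.$$
Take
$$u_2=\delta w,\qquad u_1=-\delta w+\frac{\delta^2J_*}{L(0)}(1+\sin^2\omega\tau).$$
With $s=\delta x$, the main term of $y^{-m}P|_M$, divided by $J_*\delta^2$, tends to $B_m(x,\tau)$ in $C^1$ as $\delta\to0$. Fix a small $\delta<\delta_0$, and then a small $y_0$. By Lemma A.1, $Z=(P|_M)^{1/m}$ is a zigzag.

On $\mathcal H$ we have $|\nabla P|\lesssim y^{m-1}$ and $|\nabla^2P|\lesssim y^{m-2}$. Comparing $X$ with $\pi X$ gives
$$P=Z^m+O(y^{m+2}),\qquad\Pi\nabla P=mZ^{m-1}\big(\nabla Z+O(y^2)\big).$$
So (P1) and (P2) hold with $\kappa=mZ^{m-1}$ and $c=1$. Proposition 4.4 and the local injectivity of $X\mapsto\mu_X$ finish the proof. ∎

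### B.6. Proofs of Proposition 5.1 and Theorem 5.2

We prescribe all the projections of a heavy-tailed target while keeping their second moments equal. This device, and the inversion estimate of Step 2, are adapted from Choi and Seo (2027, Lemmas 7 and 8). Here the variance is restored by a term that exerts no force on aligned measures.

**Step 1: the projections.** Let $\rho_0\propto(1+|x|^2)^{-(d+5/2)/2}$. Its projections have density $p\propto(1+t^2)^{-7/4}$. Let $S$ have this density, and let $V=\mathbb ES^2<\infty$. Choose a smooth even $a_1$ with $d\int a_1(\theta)|\langle z,\theta\rangle|\,d\theta=-|z|f([z])$. For small $\varepsilon>0$, set
$$a=\sqrt{1-\varepsilon^2}\,(1+\varepsilon^3a_1),\qquad c_\varepsilon=\varepsilon^{-1}\sqrt{1-a^2}.$$
The function $c_\varepsilon$ is even, and extends smoothly to $\varepsilon=0$ with $c_0=1$.

We need a smooth odd map $Y:\mathbb S^{d-1}\to\mathbb R^K$ with
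$$|Y|=1,\qquad\int c_\varepsilon(\theta)\,Y(\theta)\,\theta^T\,d\theta=0. \tag{18}$$
For $\varepsilon=0$, a multiple $Y^0$ of an orthonormal basis of the harmonics of degree $3$ works. Here $K>d$, since $d\ge3$. For small $\varepsilon$, look for $Y=(Y^0+A\theta)/|Y^0+A\theta|$.

At $(\varepsilon,A)=0$, the derivative in $A$ of the integral in (18) has the quadratic form
$$A\mapsto\int|(I-Y^0Y^{0T})A\theta|^2\,d\theta.$$
If it vanished at some $A\ne0$, then $Y^0$ would take its values in the range of $A$, contradicting $K>d$. So the implicit function theorem yields (18).

Choose an even $\psi\in C_c^\infty(\mathbb R;\mathbb R^K)$ with $\mathbb E\psi(S)=0$ and $\mathbb E\psi(S)\psi(S)^T=VI$. Define
$$T_\theta(t)=a(\theta)\,t+\varepsilon c_\varepsilon(\theta)\langle Y(\theta),\psi(t)\rangle.$$
For small $\varepsilon$, these are increasing diffeomorphisms with $T_{-\theta}(-t)=-T_\theta(t)$. The variable $T_\theta(S)$ has mean $0$ and variance $(a^2+\varepsilon^2c_\varepsilon^2)V=V$. Let $p_\theta$ be its density.

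**Step 2: the target.** The difference $\Delta(\theta,t)=p_\theta(t)-p(t)$ has vanishing moments of orders $0,1,2$. Since $p_\theta(t)=p(t/a)/a$ for large $|t|$, we also have
$$|\nabla_\theta^i\partial_t^j\Delta|\le C_{ij}\,\varepsilon\,(1+|t|)^{-7/2-j}.$$
For $r\le1$, subtract the quadratic Taylor polynomial of $e^{-\mathrm irt}$ in the Fourier integral. For $r\ge1$, integrate by parts. This gives, for every $L$,
$$|\hat\Delta(\theta,r)|\le C_L\,\varepsilon\min(r^{5/2},r^{-L}).$$
Both properties of $\Delta$ are preserved by $\nabla_\theta$ and by $\Delta\mapsto\partial_t(t\Delta)$. So the same bound holds for every $\nabla_\theta^i(r\partial_r)^j\hat\Delta$.

Define $\hat\sigma(r\theta)=\hat\Delta(\theta,r)$, and decompose it smoothly over dyadic annuli $|\xi|\asymp\lambda$. The inverse transform of each piece is bounded by
$$C_L\,\varepsilon\,\lambda^d\min(\lambda^{5/2},\lambda^{-L})(1+\lambda|x|)^{-L}.$$
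Summing gives $|\sigma|\le C\varepsilon\rho_0$. The function $\sigma$ is smooth, and it is real because $\Delta(-\theta,-t)=\Delta(\theta,t)$. For small $\varepsilon$, $\rho=\rho_0+\sigma$ is thus a smooth positive density in $\mathcal P_2$ with projections $p_\theta$.

**Step 3: the force on a line.** Put $R=d\sqrt{1-\varepsilon^2}\int|\theta_1|\,d\theta$, and let $\nu$ be the law of $RS$. Write $\varsigma=\operatorname{sgn}\langle z,\theta\rangle$. The monotone map from $\mu^z_\theta$ to $\rho_\theta$ sends $Rt\langle z,\theta\rangle$ to
$$T_\theta(\varsigma t)=\varsigma\,a(\theta)\,t+\varepsilon c_\varepsilon(\theta)\langle Y(\theta),\psi(t)\rangle.$$
By (18), the last term integrates to zero against $\theta$. Therefore
$$d\,v_{\mu^z}(Rtz)=Rt\,\nabla_z\Big(\tfrac12|z|^2-\frac dR\int a(\theta)|\langle z,\theta\rangle|\,d\theta\Big)=Rt\,\nabla\mathcal E(z),$$
with $\varepsilon'=\varepsilon^3\sqrt{1-\varepsilon^2}/R$. Averaging over $t$ in the $j$-th quantile cell of $p$ and comparing with (2) gives the formula for $X^z$. Convexity holds because $a>0$. This proves Proposition 5.1.

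**Step 4: non-convergence.** Let $G(z)=\frac12(|z|-1)^2$. It satisfies (G) with $M=\mathbb S^{d-1}$ and $\varphi(t)=C\sqrt t$. Build $f$ as in Appendix B.4, with the single vector $z$ in place of the $X_e$. Step 3 there verifies (P1) and (P2) for $P=\varepsilon'|z|f([z])$, for every $\varepsilon'>0$.

Apply Proposition 5.1 to this $f$. The convexity of $\frac12|z|^2-\mathcal E$ gives the descent inequality. So Proposition 4.4 provides a point $z^0$ from which gradient descent $(z^n)$ on $\mathcal E$ is bounded and has a non-convergent direction $[z^n]$. For every $N$, the iterates (3) started from $X^{z^0}$ are exactly $X^{z^n}$. This proves part 1 of Theorem 5.2.

Finally, let $\dot z=-\nabla\mathcal E(z)$ with $z(0)=z^0$. Since $\mathcal E$ is smooth near the sphere, $z(t)$ is the locally uniform limit of gradient descents with vanishing constant steps. It therefore inherits the inequalities that define good points in Appendix B.3, as long as $y>0$. It cannot reach $y=0$ in finite time, because by (9) it would then reach an equilibrium.

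Step 4 of Appendix B.3, with $\int|\nabla\mathcal E(z(t))|^2\,dt<\infty$ in place of (4), now shows that $[z(t)]$ has no limit. By Proposition 5.1, $t\mapsto\mu^{z(t/d)}$ solves the SW flow. It is relatively compact because $z(t)$ is bounded. It has no weak limit, since it has cluster points supported on distinct lines. This proves part 2. ∎
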